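# Sharp Approximation Exponents for Takagi–Sugeno Fuzzy Systems with Linear Rule Consequent and Product AND on a Uniform Grid

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine how fast Takagi–Sugeno fuzzy systems with linear rule consequent can converge when each input has $2n+1$ equally spaced continuous fuzzy sets of arbitrary shape, each supported on two adjacent cells. With product AND, the best worst-case $L^p$ error for $C^4$ functions is $n^{-\gamma+o(1)}$. The exponent is $\gamma=3+1/(2p)$ for one input and $\gamma=\max\{3,\ 8/3+2/(3p)\}$ for two or more inputs. With two or more inputs, the lower bound holds for one explicit quartic polynomial, even if the fuzzy sets are tuned to it. In the uniform norm, the resulting bound $cn^{-3}$ also holds for every mixture of T-norms, provided each fuzzy set equals one at its center.**

## I. Introduction

Ying [1] proved that a general class of Takagi–Sugeno (TS) fuzzy systems [2] are universal approximators. The systems have $r$ inputs, $2n+1$ equally spaced fuzzy sets per input and $(2n+1)^r$ rules. The shape may change from one fuzzy set to the next. For a bivariate polynomial, his formula gives a uniform error $O(n^{-1})$, whatever the shapes, the AND operators and the defuzzifier. He expected specific choices to need far fewer rules and raised the problem of determining how many.

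Better sufficient conditions are known. Zeng, Zhang and Xu [3] obtained second-order accuracy. The modified Taylor polynomials of Han [4] and of Guessab, Nouisser and Schmeisser [5] give third-order accuracy with triangular fuzzy sets and product AND. This is the best order we know of for the class in [1].

Less is known about necessary conditions. Those in [6] count extrema of the target, so they do not force the number of rules to grow with the accuracy. Moser's nowhere-denseness theorem [7] is qualitative. Kolmogorov widths [8] give the lower bound $cn^{-4}$ for $C^4$ functions, but only for fuzzy sets fixed in advance. Shapes are compared experimentally in [9]. TS systems are instances of the partition of unity method [10], and when all fuzzy sets are translates of one another, the theory of shift-invariant spaces applies [11]. It does not cover arbitrary changes of shape along the grid.

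In this paper we find the optimal exponent over all shapes, for product AND and every $L^p$ norm. Third order cannot be improved in the uniform norm. It can be improved for every finite $p$ with one input, and exactly for $p<2$ with several inputs. For example, the optimal single-input least-squares order is $13/4$.

## II. Configuration of the TS Fuzzy Systems

The input is $\boldsymbol x\in[-1,1]^r$. For $-n\le k\le n$, the membership function $\mu_{i,k}:[-1,1]\to[0,1]$ is continuous and vanishes when $|x_i-k/n|\ge1/n$. We call the fuzzy sets *normal* if $\mu_{i,k}(k/n)=1$ for all $i,k$.

Rule $\boldsymbol k=(k_1,\dots,k_r)$ has an affine consequent $L_{\boldsymbol k}$ and strength $\mu_{\boldsymbol k}=\mu_{1,k_1}\otimes\cdots\otimes\mu_{r,k_r}$. Each occurrence of $\otimes$ may be a different T-norm. The output is

$$F=\frac{\sum_{\boldsymbol k}\mu_{\boldsymbol k}^\alpha L_{\boldsymbol k}}{\sum_{\boldsymbol k}\mu_{\boldsymbol k}^\alpha},\qquad 0<\alpha<\infty,$$

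and the denominator is assumed positive. With product AND, or with one input,

$$F(\boldsymbol x)=\sum_{\boldsymbol k}L_{\boldsymbol k}(\boldsymbol x)\prod_iW_{i,k_i}(x_i),\qquad W_{i,k}=\frac{\mu_{i,k}^\alpha}{\sum_l\mu_{i,l}^\alpha}.\tag{1}$$

Every continuous nonnegative partition of unity with these supports comes from normal fuzzy sets, namely $\mu=W^{1/\alpha}$.

For $1\le p\le\infty$, put

$$\gamma=\begin{cases}3+\dfrac1{2p},&r=1,\\[2mm] \max\Big\{3,\ \dfrac83+\dfrac2{3p}\Big\},&r\ge2.\end{cases}$$

The norm $\|f\|_{C^d}$ is the largest uniform norm of a partial derivative of order at most $d$. The symbols $\lesssim$ and $\asymp$ denote one-sided and two-sided inequalities up to constant factors.

## III. Necessary Conditions

We proceed in two steps. We first study single-input systems that share their fuzzy sets and approximate $x^2$, $x^3$ and $x^4$. We then reduce the general case to this one.

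Stretch $[-1,1]$ to $[0,N]$, where $N=2n$. The nodes are the integers, and cell $k$ is $[k,k+1]$. On this cell write $w=W_{k+1}$ and $t=x-k-\frac12$.

Suppose affine consequents $L_kx^d$ are given for $d=2,3,4$. Extend $L_k$ linearly to all quartics by setting $L_kf=f$ for affine $f$. Define

$$e_kf=f-L_kf,\qquad D_k=e_k-e_{k+1},\qquad Ef=(1-w)e_kf+we_{k+1}f\ \text{ on cell }k.$$

Thus $Ef$ is the approximation error, $D_kf$ is affine, and all three maps annihilate affine functions. We measure the error on cell $k$ by

$$\eta_k=\int_k^{k+1}\big(N|Et^2|+|Et^3|+N^{-1}|Et^4|\big)\,dx.$$

Moving the origin of $t$ within $[0,N]$ changes $\eta_k$ by a bounded factor.

For a polynomial in $t$, let $\|\cdot\|$ be the largest modulus of a coefficient. In bounded degree, this norm is equivalent to the $L^1$ norm on cell $k$ or an adjacent cell, and $\|fg\|\asymp\|f\|\|g\|$.

For $e=e_k$ or $e=e_{k+1}$, we have on cell $k$

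$$ef\cdot D_kg-eg\cdot D_kf=Ef\cdot D_kg-Eg\cdot D_kf.\tag{2}$$

The left side is a polynomial and does not involve the fuzzy sets. Put

$$u=et^2,\qquad v=et^3,\qquad a=D_kt^2=a_0+a_1t,\qquad b=D_kt^3=b_0+b_1t.$$

The coefficients of $t^4$ and $t^3$ in $va-ub$ are $a_1$ and $a_0-b_1$. Hence

$$|a_1|+|a_0-b_1|\lesssim\|va-ub\|\lesssim\eta_k(\|a\|+\|b\|/N).\tag{3}$$

If $a=0$, then $Et^2=u$ and so $\eta_k\gtrsim N$.

When $b_0\ne0$, define the *state* of the cell by

$$z=(a/b)(0),\qquad \kappa=-(a/b)'(0),\qquad \omega=(D_kt^4/b)(0),\qquad S=\sqrt{z^2+|\kappa|}.$$

Otherwise set $S=\infty$. The reflection $x\mapsto N-x$ changes $(z,\kappa,\omega)$ into $(-z,\kappa,-\omega)$. A superscript $+$ refers to the next cell, and $\Delta$ is the forward difference.

*Lemma 1:* Let $\bar\eta=\eta_k+\eta_{k+1}$ and $\psi=\bar\eta(S+1/N)$. There is an absolute constant $c_1>0$ such that, if $S,\psi\le c_1$, then $\kappa\ne0$, the next cell has a state, and

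$$z^+=z+3z^2-\kappa+O\big(|z|^3+(S+\psi)|\kappa|\big),\tag{4}$$

$$\kappa^+=\kappa\big(1+4z+O(S^2+\psi)\big),\tag{5}$$

$$\omega^+\big(1-3z+O(S^2)\big)=\omega-4+O\big(S+\bar\eta|\kappa|(N+|\omega|)\big).\tag{6}$$

Moreover,

$$a_1/b_0=z^2-\kappa+O(\psi|z|),\qquad a_1/b_0=O(\psi).\tag{7}$$

If also $\eta_k\le c_1$, then $|\omega|\lesssim\eta_kN$.

*Proof:* Take $e=e_{k+1}$, $\chi=et^4$ and $d=D_kt^4$. Divide $a,b,d$ by $b_0$, which preserves (2) and (3). Then $a=zb-\kappa t$, and (3) gives $|z-b_1|\lesssim\psi(1+|b_1|)$. Hence $b_1=z+O(\psi)$, and (7) follows. Also,

$$\|(u-zv)b+\kappa tv\|\lesssim\psi.$$

The coefficient of $t^2$ in $u-zv$ is one. Therefore $\kappa\neq0$ and

$$1/\|v\|\lesssim|\kappa|,\qquad \|u\|\lesssim S\|v\|,\qquad \bar\eta/\|v\|\lesssim\psi S.\tag{8}$$

Write $d=\omega b+\beta\kappa t$ and $M=N+|\omega|$. The polynomial $g=t^4-(\omega+\beta z)t^3+\beta t^2$ has $D_kg=0$, so $eg=Eg$ on cell $k$. Comparing coefficients gives $|\beta|+|\omega|\lesssim\eta_kM+\psi|\beta|$, and hence

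$$|\beta|+|\omega|\lesssim\eta_kM.$$

This proves the last assertion and shows that $\|d\|\lesssim M$. By (2), $\|vd-\chi b\|\lesssim\bar\eta M$, so $\|\chi\|\lesssim M\|v\|$.

Let $\hat a,\hat b,\hat d$ be the images of the same polynomials $t^2,t^3,t^4$ under $D_{k+1}$. Inequality (3) holds for $\hat a,\hat b$ with $\bar\eta$ in place of $\eta_k$. Together with (8), it gives

$$\|\hat a\|\lesssim S\|\hat b\|,\qquad |\hat b_1|\lesssim(S+\psi)\|\hat b\|.$$

Since $\eta_{k+1}\le c_1N$, we have $\hat a\ne0$. We may therefore normalize $\hat b_0=1$. By (2), $\|v\hat d-\chi\hat b\|\lesssim\bar\eta(N+\|\hat d\|)$, so $\|\hat d\|\lesssim M$.

Eliminating $u$ and $\chi$ between the two cells and using (8), we obtain

$$\|\hat ab-a\hat b\|\lesssim\psi|\kappa|,\qquad \|\hat db-d\hat b\|\lesssim\bar\eta M|\kappa|.$$

With $\varphi=\hat a/\hat b$, it follows that at $t=1$

$$\varphi=z-\kappa+O((S+\psi)|\kappa|),\qquad -\varphi'=\kappa(1-2z+O(S^2+\psi)),\qquad \hat d/\hat b=\omega+O(\bar\eta M|\kappa|).$$

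Modulo affine functions, $(t-1)^3=t^3-3t^2$ and $(t-1)^4=t^4-4t^3+6t^2$. Thus, evaluating at $t=1$,

$$z^+=\frac{\varphi}{1-3\varphi},\qquad \kappa^+=\frac{-\varphi'}{(1-3\varphi)^2},\qquad \omega^+=\frac{\hat d/\hat b-4+6\varphi}{1-3\varphi}.$$

These give (4)–(6). ■

Call an interior node $i$ *defective* if

$$\int_{i-1}^{i+1}\Big|x-\sum_k\xi_kW_k(x)\Big|\,dx\ge c_0\quad\text{for all real numbers }\xi_k.$$

Defective nodes will obstruct the approximation of the cross term $x_1x_2$. The following theorem completes the first step.

*Theorem 1:* There are absolute positive constants $c_0,\delta,\theta_0,N_0,c$ with the following property. If $N\ge N_0$, $0<\theta\le\theta_0$ and

$$\sum_k(\eta_k-\delta)_+\le\theta N,\tag{9}$$

then $\theta\ge cN^{-1/2}$, and at least $c/\theta$ nodes are defective.

*Proof:* Choose $c_0,\ 1/\Lambda,\ s,\ \lambda,\ \delta,\ \theta_0,\ 1/N_0$ in this order, each sufficiently small in terms of its predecessors. Implied constants do not depend on these choices. We call $(\eta_k-\delta)_+$ the *excess* of cell $k$. Since $\sum\eta_k\le2\delta N$, every cell has $a\neq0$.

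*(i) Every cell has $S>1/(\lambda N)$.*

Suppose cell $k$ does not. By reflection, assume $k\le N/2$, and follow the next $\lfloor\lambda^2N\rfloor$ cells. Lemma 1 gives $S^+=S(1+O(S+\psi))$. While $S\le2/(\lambda N)$, the sum of $S+\psi$ is $O(\lambda+\delta/\lambda)$. By induction, $S\le2/(\lambda N)$ on the whole stretch.

Its first and last thirds each contain a cell with $\eta_k\lesssim\delta/\lambda^2$, and hence with $|\omega|\lesssim\delta N/\lambda^2$. While $|\omega|\le6\lambda^2N$, (6) gives

$$\Delta\omega=-4+O(\lambda+\delta/\lambda^2)\in[-5,-3].$$

By induction this holds all the way between the two cells. Thus $\lambda^2N\lesssim\delta N/\lambda^2$, a contradiction. From now on we may use $\psi\le2\bar\eta S$.

*(ii) Near a typical cell, $S$ becomes small.*

Call $k_0\in[N/3,2N/3]$ *typical* if, for every $\ell\ge1$, the total excess within distance $\ell$ of $k_0$ is at most $C_0\theta\ell$. By the Hardy–Littlewood maximal inequality, at least $N/4$ cells are typical for a suitable absolute $C_0$. Fix one. All cells within distance $4/s$ of it have $\eta_k\le2\delta$.

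If such a cell has $|a_0|\le s|b_0|$, then (3) gives $S\le2s$. Otherwise $Y=b_0/a_0$ satisfies $|Y|<1/s$, and (3) gives

$$\|v-(Y+t)u\|\lesssim\delta s^{-2}\|u\|.$$

If the next cell is also of this second kind, then at the common node

$$\|v-3u-(Y^++t-1)u\|\lesssim\delta s^{-2}\|u\|.$$

Hence $Y^+\le Y-1$. This cannot persist for more than $2/s$ steps. So some cell $k_1$ with $|k_1-k_0|\le3/s$ has $S\le2s$.

*(iii) The sign of $z$ changes.*

By reflection, assume $z\le0$ at $k_1$. Move to the right while $z\le0$. Put $y=\sqrt{|\kappa|}$ and $\sigma=\operatorname{sgn}\kappa$. By Lemma 1, $\sigma$ is constant and

$$\Delta z=3z^2-\sigma y^2+O(S^2(S+\bar\eta)),\qquad \Delta y=2zy+O(S^2(S+\bar\eta)).\tag{10}$$

Let $Q=z^2+y^2+\sigma zy\asymp S^2$. Its derivative along the main terms of (10) is

$$z\big(6z^2+5\sigma zy+(4-2\sigma)y^2\big)-y^3.$$

The quadratic form is positive definite for both signs. For $z\le0$, the derivative is therefore at most a negative constant times $S^3$. Consequently,

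$$\Delta Q^{-1/2}\ge c_2-O(S+\bar\eta)$$

with $c_2>0$ absolute. Summing and using typicality gives

$$1/S_k\gtrsim1/s+|k-k_0|.\tag{11}$$

This bound keeps $S\lesssim s$ and $\psi\lesssim\delta$, so Lemma 1 remains applicable by induction.

By (i) and (11), the process stops within $O(\lambda N)$ cells of $k_0$, at a first cell $k_*$ with $z>0$. Equation (4) can be written as

$$z^+=z(1+O(S))-\kappa(1+O(S+\psi)).$$

It follows that $\kappa<0$, and that $0<z\le2|\kappa|$ at $k_*$. By (7), this cell has $|a_0|\le4|a_1|$. We call any cell with this last property a *turning cell*. With $m=1/S_{k_*}$, we have

$$1/s+|k_*-k_0|\lesssim m\le\lambda N.\tag{12}$$

*(iv) Bounds on $m$.*

Put $P=1/S$ and $j=\lceil\Lambda(1+\theta m)\rceil$, so that $j/m$ is small. By (12), the total excess $X$ within distance $3m$ of $k_*$ satisfies

$$X\lesssim\theta m\le j/\Lambda.$$

Move right from $k_*$ and left from $k_*-1$, stopping at the first cells $k_+$ and $k_-$ with $P\le j$. Along the way $P\ge j/2$ and $S,\psi\lesssim1/\Lambda$, so Lemma 1 applies and $\kappa$ stays negative.

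On the right, $z$ stays positive. Thus $(z+y)^{-1}$ lies between $P/\sqrt2$ and $P$, and (10) gives

$$-O(1+\bar\eta)\le\Delta(z+y)^{-1}\le-1+O(S+\bar\eta).$$

The reflected statement holds on the left. Summing shows that both stops occur within distance $5m/2$ of $k_*$, and that

$$|k_\pm-k_*|\asymp m,\qquad P_k\asymp j+\min(k-k_-,\,k_+-k).\tag{13}$$

We claim that

$$\theta m\ge\delta^2.\tag{14}$$

Otherwise $X\le\delta$ and $j\le2\Lambda$. At $k_+$, (7) then gives $S^2=z^2-\kappa\lesssim\psi\lesssim\delta S$. This contradicts $S\ge1/(2\Lambda)$.

For an upper bound on $m$, put $\nu=|\kappa|P\le S$, $\tau=S^2+\bar\eta\nu$ and $R=\omega P$. Since $\kappa<0$, (4)–(6) give

$$P^+=P(1-3z+O(\tau)),\qquad \Delta(zP)=\nu+O(\tau),$$

$$\Delta R=-4P+O\big(1+\tau(N+|R|)\big).\tag{15}$$

Sum over $k_-\le k<k_+$. As $|zP|\le1$, we have $\sum\nu\le2+O(\sum\tau)$. By (13),

$$\sum\tau\lesssim1/j+\delta\sum\nu+X/j.$$

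Together these give $\sum\tau\lesssim1/\Lambda$.

Among the first $j$ cells of $[k_-,k_+]$, and among the last $j$, there is a cell with $\eta_k\le\delta+X/j\le c_1$. At these two cells $|R|\lesssim Nj$, by Lemma 1 and (13). Between them, $\sum P\asymp m^2$. Summing (15) first gives $\max|R|\lesssim Nj+m^2$ there, and then

$$m^2\lesssim Nj+m+(Nj+m^2)/\Lambda.$$

Hence $m^2\lesssim Nj$. By (14), $j\lesssim\Lambda\delta^{-2}\theta m$, so

$$m\lesssim\Lambda\delta^{-2}\theta N.\tag{16}$$

Inequalities (14) and (16) prove that $\theta\ge cN^{-1/2}$.

*(v) Counting defective nodes.*

We claim that a defective node lies between any two turning cells at distance at least 30. Suppose not. For each node $i$ between them, choose numbers $\xi_k$ such that $\Gamma=x-\sum\xi_kW_k$ has $L^1$ norm less than $c_0$ on $[i-1,i+1]$.

On either adjacent cell $k$, we have $\Gamma=x-\xi_k-wh$ with $h=\xi_{k+1}-\xi_k$. Here $h\ne0$ because $c_0<1/4$. Put $\ell=D_kx^2/h$, and let $Y$ now be the value of $\ell$ at the midpoint of the cell. Then

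$$e_ix^2-(x-\xi_i)\ell=Ex^2-\Gamma\ell.\tag{17}$$

The left side therefore has norm $O(c_0(1+\|\ell\|))$. Its quadratic coefficient shows that $\ell$ has slope $1+O(c_0(1+|Y|))$. Subtracting the left sides of (17) for the two cells gives

$$Y^+=Y+1+O(c_0(1+|Y|)).$$

A cell may receive two choices, $(\Gamma,h)$ and $(\Gamma',h')$, from its two end nodes. The function $\Gamma-(h/h')\Gamma'$ is affine with slope $1-h/h'$, so $h/h'=1+O(c_0)$. Fixing one choice for each cell, we thus have

$$|Y_{k+1}-Y_k-1|\le(1+|Y_k|)/20.$$

At a turning cell, $|Y|$ is at most four times the modulus of the slope, so $|Y|\le5$. But $Y$ rises by at least $1/2$ per step while $|Y|\le6$, and once $Y\ge6$ it stays so. This contradiction proves the claim.

By (12) and (16), every typical cell is within $O(\Lambda\delta^{-2}\theta N)$ of a turning cell. A maximal family of turning cells at mutual distances at least 30 therefore has at least $c'/\theta$ members, with $c'>0$ depending only on $\Lambda$ and $\delta$. Applying the claim to consecutive members completes the proof. ■

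We now take the second step.

*Theorem 2 (Necessary Conditions):* Let $1\le p\le\infty$ and $G(\boldsymbol x)=(x_1+x_2+3)^4$. There is $c=c(r,p)>0$ such that the following hold for all $n$ and all systems of Section II.

1. If $r=1$, then for any fuzzy sets and any $\alpha$, at least one $f\in\{x^2,x^3,x^4\}$ satisfies $\|F-f\|_p\ge cn^{-\gamma}$ for all consequents.
2. If $r\ge2$ and the AND is the product, then $\|F-G\|_p\ge cn^{-\gamma}$.
3. If $r\ge2$ and the fuzzy sets are normal, then $\|F-G\|_\infty\ge cn^{-3}$ for any mixture of T-norms.

*Proof:* 1) Suppose all three monomials are approximated with error at most $\eta n^{-3}$. After stretching, Hölder's inequality gives

$$\Big(N^{-1}\sum_k\eta_k^p\Big)^{1/p}\le C\eta,$$

with the usual meaning for $p=\infty$.

The map $D_k$ annihilates some nonzero combination $g$ of $t^2,t^3,t^4$. Then $Eg=e_kg$, which forces $\eta_k\gtrsim1/N$. This settles bounded $N$, so assume that $N$ is large.

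If $p=\infty$ and $C\eta\le\delta$, then (9) holds for every $\theta>0$, contradicting Theorem 1. If $p<\infty$, then (9) holds with

$$\theta=\delta^{1-p}(C\eta)^p.\tag{18}$$

Thus $\theta>\theta_0$ or $\theta\ge cN^{-1/2}$. In both cases $\eta\gtrsim n^{-1/(2p)}$.

2) Let $\eta=n^3\|F-G\|_p$. The coefficients of $G$, as a polynomial in $x_1$, are linearly independent functions of $x_2$. Multiplying by a suitable fixed polynomial in $x_2$ and integrating over $x_2,\dots,x_r$ therefore turns $G$ into any one of $x_1^2,x_1^3,x_1^4$.

By (1), the same operation turns $F$ into a single-input system with weights $W_{1,k}$. Its error is $O(\eta n^{-3})$. The same holds with the first two inputs interchanged. Part 1 now settles $p=\infty$.

For $p<\infty$, both inputs satisfy (9) with $\theta$ as in (18), after enlarging $C$. If $\theta>\theta_0$, then $\eta\gtrsim1$ and we are done. Otherwise each of the two inputs has at least $c/\theta$ defective nodes.

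Take one defective node for each input and work in stretched coordinates. By $L^1$ duality, there are functions $\phi_1,\phi_2$, each supported on the two cells at its node, such that

$$|\phi_i|\le1,\qquad \int\phi_iW_{i,k}=0\ \text{ for all }k,\qquad \int x\phi_i\ge c_0.$$

Integration against $\phi_1(x_1)\phi_2(x_2)$ annihilates $F$, because no consequent contains $x_1x_2$. It also annihilates every function of $x_1$ alone or $x_2$ alone. In the original coordinates $\partial_1\partial_2G\ge12$, so Taylor's formula shows that its value on $G$ is at least $12c_0^2n^{-2}-O(n^{-3})$.

Hence, in the original coordinates, the integral of $|F-G|^p$ over this square is $\gtrsim n^{-2-2p}$ for all values of the remaining inputs. The squares overlap at most fourfold. Therefore

$$(\eta n^{-3})^p\gtrsim\theta^{-2}n^{-2-2p}.$$

By (18), $\eta^{3p}\gtrsim n^{p-2}$, which implies the assertion.

3) Fix $x_2\in\{-1,0,1\}$ and $x_3=\dots=x_r=0$. Every T-norm satisfies $\mu\otimes1=\mu$ and $\mu\otimes0=0$. On these three lines, $F$ is therefore a single-input system with the same weights. The restrictions of $G$ are $(x_1+2)^4$, $(x_1+3)^4$ and $(x_1+4)^4$, and they span the quartics modulo affine functions. Part 1 applies. ■

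## IV. Sufficient Conditions

We again use two steps. We first construct weights on $[0,N]$, allowing jumps at the nodes. We then make them continuous and combine the inputs.

*Lemma 2:* For each integer $K\ge4$ there is an integer $A\ge2$ with the following property. Let $m$ be an integer with $\sqrt N\le m\le N$, and put $j=m^2/N$. Suppose that

$$\max(A,j)\le J\le m/4,\qquad\text{and that}\qquad j\le2\ \text{ or }\ J\ge jN^{2/K}.$$

Let $d_0(x)$ and $d_1(x)$ be the distances from $x$ to $2m\mathbb Z$ and to $m+2m\mathbb Z$. Then there is a weight $w$ with values in $[0,1]$, continuous inside each cell, such that

$$|w(x)-(x-k)|\lesssim\frac1{1+d_0(x)}\qquad(k<x<k+1).\tag{19}$$

For every $f\in C^4[0,N]$ with $|f'''|\le1$ and $|f^{(4)}|\le1/N$, there are consequents, linear in $f$, such that away from the nodes

$$|f-F|\lesssim\frac J{J+d_0}+\frac1{1+d_1}.\tag{20}$$

The implied constants depend only on $K$.

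*Proof:* We shall choose monic quadratics $q_k$ such that $q_k$ and $q_{k+1}$ have opposite signs inside cell $k$, and put

$$w=\frac{|q_k|}{|q_k|+|q_{k+1}|}.$$

Then $\sum W_kq_k=0$. For any function $\rho$, therefore,

$$f-F=\sum_kW_k\,(f-L_k-q_k\rho).\tag{21}$$

It will suffice to bound each residual $f-L_k-q_k\rho$ for $|t|\le1$, where now $t=x-k$.

Extend $f$ beyond $N$ by its cubic Taylor polynomial. The construction is repeated on blocks of length $2m$ and is symmetric in each block. We give the estimates on the left half of $[0,2m]$.

*(i) The profile.* Define $\Phi$ on $[0,2]$ by

$$\xi=\tfrac2\pi(\vartheta-\sin\vartheta\cos\vartheta),\qquad \Phi(\xi)=\sin^3\vartheta,\qquad 0\le\vartheta\le\pi.$$

Then $\Phi'=\frac{3\pi}4\cos\vartheta$ and $\Phi''=-\frac{3\pi^2}{16}\Phi^{-1/3}$. Hence

$$3\Phi\Phi'''=-\Phi'\Phi''.\tag{22}$$

On $(0,1)$ we have $\Phi\asymp\xi$ and $\Phi'\asymp1-\xi$. Set

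$$P(x)=\Phi(x/m)-m^{-2}(J/x-1)_+^K\quad(0<x\le m),\qquad P(2m-x)=P(x).$$

Put $H=m^{-2}(J/x)^K$. For $1\le x\le m/2$, differentiation gives

$$|P|\lesssim xP'\asymp\frac xm+H,\qquad x^3|P'''|\lesssim-x^2P''\asymp\Big(\frac xm\Big)^{5/3}+H.\tag{23}$$

Indeed, the two terms of $P$ contribute with the same sign to $P'$, and also to $P''$. For $i\le3$, the $i$th derivative of the second term is $O(Hx^{-i})$, and it has exactly this order when $x\le J/2$. When $x>J/2$, we have $H\lesssim m^{-2}\le(x/m)^{5/3}$.

In the same range,

$$xP'\gtrsim j/m=m/N.\tag{24}$$

This is clear if $x\ge j$ or $j\le2$. Otherwise $H\ge N^2/m^2\ge1$.

*(ii) The quadratics.* Call the nodes $A\le k\le2m-A$ *ordinary*. For these, put

$$q_k=(x-k)(x-s_k),\qquad s_k=k-P'(k)/P''(k),$$

except that $s_{m\pm1}=m$. Define $B_k(x)$ and $\beta_k(x)$ by

$$q_k=\frac{tP'(x)}{P''(k)}(1-B_k),\qquad \beta_k=\frac{B_k}{P''(k)}.\tag{25}$$

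For $k\le m-2$, Taylor's formula gives $B_k=P'''(\bar x)t^2/(2P'(x))$ for some $\bar x$ between $k$ and $x$. There are three ranges.

- For $A\le k\le J+1$, (23) and (24) give
$$\big(|P(k)|+m/N\big)|\beta_k|\lesssim1.\tag{26}$$
- For $J+1<k\le m-2$, (22) gives
$$6P(k)\beta_k=-t^2\,\frac{P(k)P'(\bar x)P''(\bar x)}{P(\bar x)P'(x)P''(k)}=-t^2+O\Big(\frac1k+\frac1{m-k}\Big).\tag{27}$$
In particular, $|\beta_k|\lesssim m/k$.
- For $k=m-1$ and $k=m$, we have $B_k=1-P''(k)(x-m)/P'(x)$. Within distance 2 of $m$, $P''=P''(m)(1+O(m^{-2}))$. Thus $B_k=O(m^{-2})$ and $\beta_k=O(1)$.

In all three ranges, $B_k=O(k^{-2})$ and $P''(x)=P''(k)(1+O(1/k))$, with constants independent of $A$. Choose $A$ so that $|B_k|\le1/2$. Then (25) gives both the required signs and (19) on every cell between ordinary nodes.

At the nodes with $d_0(k)<A$, put $q_k=t^2+2(-1)^{A+k}$. These quadratics have constant sign for $|t|\le1$, and their signs alternate. Inside cell $A-1$, $q_{A-1}$ is negative and $q_A$ is positive. So the sign condition holds everywhere, and (19) is trivial on these remaining cells.

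*(iii) The consequents.* Define $Z$ by $Z'=f'''P'$ and $Z(m)=f'''(m)$. Since $P(m)=1$ and $P$ is increasing on $(0,m]$,

$$Z(x)=f'''(x)P(x)+O\Big(\frac mN(1+|P(x)|)\Big).\tag{28}$$

Put $\rho=\frac12(f''-Z/P')$ where $d_0\ge A-1$ and $x\neq m$, and $\rho=\frac12f''$ elsewhere. At an ordinary node, take

$$L_k=f(k)+f'(k)t+\tfrac12f''(k)(t^2-q_k)-\frac{Z(k)}{2P''(k)}\,(-t).\tag{29}$$

This is affine because $q_k$ is monic. At the other nodes, omit the last term. By (23), (24) and (28), $\rho-f''/2=O(1)$ where $d_0\le A$. The residuals of the other nodes are therefore $O(1)$.

At an ordinary node, let $\tilde f$ be $f$ minus its quadratic Taylor polynomial at $k$, and put $U=\tilde f''P'-Z$. Then $U'=\tilde f''P''$, so

$$\frac{U(x)}{P''(k)}=-\frac{Z(k)}{P''(k)}+\tfrac12f'''(k)t^2+O(1/k).$$

By (25) and (29), the residual equals

$$\tilde f-\frac{t(1-B_k)U+tZ(k)}{2P''(k)}=-\frac t{12}\big(f'''(k)t^2+6Z(k)\beta_k\big)+O(1/k).$$

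By (28), its modulus is at most a constant times

$$|t^2+6P(k)\beta_k|+\frac mN(1+|P(k)|)|\beta_k|+\frac1k.$$

This is $O(1)$ in the first range, by (26), and also in the third. By (27), it is $O(j/k+1/(m-k))$ in the second. Now (21) gives (20). ■

*Theorem 3 (Sufficient Conditions):* Let $r\ge1$, $1\le p\le\infty$ and $\zeta>0$. For every $n$ and $\alpha$, there are normal fuzzy sets as in Section II such that, with product AND, every $f\in C^4([-1,1]^r)$ has consequents for which

$$\|f-F\|_p\le C(r,p,\zeta)\,n^{-\gamma+\zeta}\|f\|_{C^4}.$$

One may take $\zeta=0$ if $p\ge2$, or if $r=1$ and $p>1$.

*Proof:* When $\gamma=3$, we use the known construction from [4], [5]. Take triangular weights and

$$L_{\boldsymbol k}=f(\boldsymbol k/n)+\tfrac12\nabla f(\boldsymbol k/n)\cdot\boldsymbol h,\qquad \boldsymbol h=\boldsymbol x-\boldsymbol k/n.$$

If $M_3$ bounds the third partial derivatives, the trapezoidal rule gives

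$$\big|f(\boldsymbol x)-L_{\boldsymbol k}-\tfrac12\nabla f(\boldsymbol x)\cdot\boldsymbol h\big|\le\frac{M_3r^2}{12}\sum_i|h_i|^3.$$

The weighted mean of $h_i$ is zero, and that of $|h_i|^3$ is at most $1/(8n^3)$. Hence

$$\|f-F\|_\infty\le\frac{r^3M_3}{96n^3}.\tag{30}$$

Now let $\gamma>3$. We may assume that $n$ is large. Return the system of Lemma 2 to $[-1,1]$ and denote its output by $Tf$. Put $If=\sum f(k/n)W_k$. By (19) and (20), there are functions $\varepsilon_1,\varepsilon_2$, independent of $f$, such that

$$|f-Tf|\le\varepsilon_1\|f\|_{C^4},\qquad |f-If|\le\varepsilon_2\|f\|_{C^2},$$

$$\|\varepsilon_1\|_p\lesssim n^{-3}(J/m)^{1/p},\qquad \|\varepsilon_2\|_p\lesssim n^{-1}m^{-1/p}.\tag{31}$$

For $p=1$, both bounds in (31) carry an extra factor $\log n$.

Change $w$ near the nodes so that it runs continuously from 0 to 1 on each cell. For fixed $n$, the consequents are bounded by a constant times $\|f\|_{C^4}$. Since $p<\infty$, (31) survives if the changes are confined to a sufficiently small set. The weights now come from normal continuous fuzzy sets.

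For $r=1$, take $K=4$, $m=\lceil\sqrt N\rceil$ and $J=A$. Then (31) gives the result.

For $r\ge2$ and $p<2$, let $T_i$ and $I_i$ act on input $i$. Following the blending idea of Gordon [12], put

$$F=\prod_iI_if+\sum_i(T_i-I_i)\prod_{l\ne i}I_lf.$$

This has the form (1) with affine consequents. Expanding the identity operator as $\prod_i(I_i+(1-I_i))$ gives

$$f-F=\sum_i(1-T_i)\prod_{l\ne i}I_lf+\sum_{\substack{V\subseteq\{1,\dots,r\}\\|V|\ge2}}\ \prod_{i\in V}(1-I_i)\prod_{l\notin V}I_lf.$$

Each $I_l$ is a contraction in the uniform norm and commutes with differentiation in the other variables. Thus

$$\|f-F\|_p\lesssim\big(\|\varepsilon_1\|_p+\|\varepsilon_2\|_p^2\big)\|f\|_{C^4}.$$

Take $m=\lceil N^{(1+p)/3}\rceil$ and $J=jN^{2/K}$. Since $p<2$, Lemma 2 applies for large $K$ and $N$. Up to logarithms, the two terms are $O(n^{-\gamma+2/(Kp)})$ and $O(n^{-\gamma})$. Choosing $K$ large completes the proof. ■

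## V. Discussion

Theorems 2 and 3 determine the growth of the rule base. With product AND and fuzzy sets chosen before the target, $L^p$ accuracy $\varepsilon$ on the unit ball of $C^4$ takes $\varepsilon^{-r/\gamma+o(1)}$ rules. For $r\ge2$, the polynomial $G$ alone needs this many, even if every parameter is tuned to it. Since $G$ has no critical points, counting extrema cannot detect this cost.

For one input, it matters that the fuzzy sets are shared between targets. Any strictly monotone continuous $f$ is reproduced exactly by the tuned weight $w=(f(x)-f(k))/(f(k+1)-f(k))$.

The proofs also explain the exponents. The third-order error can be cancelled along a stretch of cells, but the cancellation must be restarted periodically. Each restart leaves an error of third order, which rules out any gain in the uniform norm. It also creates a defective node. Defective nodes of two inputs combine into errors of second order on small squares, and these remove the gain when $p\ge2$.

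The results have several limits.

- For $r=p=1$, and for $r\ge2$ with $p<2$, the bounds agree in exponent but are not shown to agree up to a constant.
- For general T-norms, we prove a lower bound only in the uniform norm. It uses normality, which [1] does not assume.
- Unequally spaced fuzzy sets and fuzzy sets with wider supports, such as untruncated Gaussians, are not covered.
- The gains beyond third order are asymptotic, and some of the fuzzy sets that achieve them have steep edges.

## VI. Numerical Example

*Example:* How many rules suffice to approximate $e^{x_1+x_2}$ on $[-0.5,0.5]^2$, and $G$ on $[-1,1]^2$, with uniform error less than 0.1? How must the number grow for $G$ as the error decreases?

*Solution:* The first function is the example in [1], where the smaller of the two counts for this accuracy is 654,481 rules. After scaling to $[-1,1]^2$, we have $M_3=e/8$. By (30), $n=1$ gives an error less than 0.029, so nine rules suffice.

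For $G$ we have $M_3=120$, and (30) bounds the error by $10/n^3$. Thus $n=5$, or 121 rules, suffices. By Theorem 2, the resulting growth $\varepsilon^{-2/3}$ cannot be improved by any normal fuzzy sets, T-norms or exponent $\alpha$ allowed in Section II. With product AND, the optimal growth is also $\varepsilon^{-2/3}$ in $L^2$, but it is $\varepsilon^{-3/5+o(1)}$ in $L^1$.

## VII. Conclusions

For TS systems with linear rule consequent and equally spaced fuzzy sets supported on two cells, we have established two results:

1. With product AND, the optimal $L^p$ exponent for $C^4$ functions is $3+1/(2p)$ for one input and $\max\{3,\ 8/3+2/(3p)\}$ for several inputs.
2. With $r\ge2$ inputs and normal fuzzy sets, the least number of rules that approximates $(x_1+x_2+3)^4$ uniformly within $\varepsilon$ is of order $\varepsilon^{-r/3}$, even when the shapes, the T-norms and the defuzzifier exponent are all optimized.
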